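\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sph}{\mathbb S}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{Supp}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{rem}[lem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{On the failure of tameness in optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein distance from a globally subanalytic density to a point cloud is definable in an o-minimal structure, and this forces Lloyd's algorithms to converge. We show that this principle does not extend to continuous models. For every compactly supported, globally subanalytic target density in dimension $d\geq2$, we construct a density of the same class, arbitrarily close to it, whose Brenier map to the target is definable in no o-minimal structure. The map can even define all Borel sets. For every such target we also construct a globally subanalytic model with two parameters whose Wasserstein loss violates the Kurdyka-\L{}ojasiewicz inequality, and on which gradient descent fails to converge from an open set of initial points. Finally, we show that Lloyd's algorithm for uniform quantization can fail to converge when one Dirac mass is replaced by an arbitrarily small disc. All three results come from a log-periodic solution of a Monge-Amp\`ere equation with tame data.
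\end{abstract}

\section{Introduction}
Fitting a model $\nu_\theta$ to a probability measure $\mu$ on $\R^d$ in Wasserstein distance means minimizing
\begin{equation}\label{eq:loss}
F(\theta)=\frac12W_2^2(\mu,\nu_\theta)
\end{equation}
over a finite dimensional parameter $\theta$. When $\nu_\theta$ is a cloud of Dirac masses, this is quantization. Other models in use include measures carried by curves \cite{lebrat} and images of a fixed law under a parameterized map \cite{wgan,le}. The loss is non-convex and is minimized by descent methods. The usual way to prove that their iterates have a limit is to show that the loss is \emph{tame}, that is, definable in an o-minimal structure. It then satisfies the Kurdyka-\L{}ojasiewicz (KL) inequality \cite{kurdyka}, and bounded descent sequences converge \cite{absil,abs}. We ask whether optimal transport between tame measures is tame. The answer is negative in every dimension $d\geq2$, and the failure is visible in the algorithms.

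\paragraph{Lloyd-type algorithms.}
Lloyd's method for uniform quantization alternates between computing an optimal transport plan and moving each point to the barycenter of its cell. It is a gradient method for \eqref{eq:loss}, and its accumulation points are critical \cite{mss}. Portales, Cazelles and Pauwels \cite{pcp} proved that the whole sequence converges when $\mu$ has a compactly supported, globally subanalytic density. They also proved definability of the semi-discrete loss for general costs, for the max-sliced distance and for entropic regularization. Vauthier \cite{vauthier} carried this approach over to the sliced distance for several classes of targets. Second order regularity of the semi-discrete loss is studied in \cite{ggz}. For general parameterized models, Le \cite{le} proved graphical convergence of empirical subgradients, which leaves open the convergence of descent sequences for the population loss.

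\paragraph{Rigidity beyond the semi-discrete setting.}
The argument of \cite{pcp} rests on a finite dimensional dual problem, to which the integration theorem of \cite{cm} applies. Between two densities, this dual problem is replaced by a Monge-Amp\`ere equation. Partial differential equations sometimes preserve tameness. Tr\'elat \cite{trelat} proved this for a class of Hamilton-Jacobi equations, and Kaiser \cite{kaiser} for the planar Dirichlet problem with semianalytic data, under a condition on the angles of the domain. In the other direction, smooth functions without the KL property, or with non-convergent descent curves, are well known \cite{absil,bp}. In those examples the infinite oscillation is part of the data. In ours the data are tame, and the oscillation is created by the transport problem. To our knowledge, no such example was known.

The mechanism is as follows. We start from a semi-algebraic convex function that is homogeneous under an anisotropic group of dilations, as in Wang's counterexamples to regularity \cite{wang}. We take the axes of the dilations to be oblique with respect to its level sets. The linearized equation then has homogeneous solutions of \emph{non-real} degree, and these oscillate like $\cos(b\log r)$. We turn one of them into an exact solution using weighted spaces on a cylinder, a method going back to Kondratiev \cite{kondratiev}. We then use tame perturbations to convert the oscillation into a spiral valley of the loss, similar to the ``Mexican hat'' of \cite{absil}.

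\paragraph{Organization of the paper and notations.}
The results are stated in Section \ref{sec:main}. Section \ref{sec:dyn} proves those on algorithms, assuming the existence of an oscillating potential. Section \ref{sec:wild} constructs this potential and proves the result on Brenier maps. We write $B_R$ for the closed ball of radius $R$ centered at the origin of $\R^d$, and $|B_R|$ for its volume. The letter $C$ denotes constants that may change from line to line. We fix a piecewise polynomial $\mathcal C^3$ function $\chi$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

\section{Main results}\label{sec:main}

\subsection{Assumptions on the measures}
An o-minimal structure is a collection of subsets of the spaces $\R^k$, called definable, with three properties. It contains the semi-algebraic sets. It is stable under Boolean operations, products and projections. Its subsets of $\R$ are finite unions of points and intervals. A map is definable if its graph is. The globally subanalytic sets form the smallest such structure containing the restrictions of analytic functions to compact semi-algebraic subsets of their domains.

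We use the following facts from \cite{ddm}. Definability is preserved by composition, inversion, differentiation and closure. A definable map on an open set is continuous on a dense open definable subset. If it is globally subanalytic, it is analytic on such a subset. Our standing hypothesis is that of \cite{pcp}.

\begin{assumption}\label{ass}
The measure is a compactly supported probability measure with a globally subanalytic Lebesgue density.
\end{assumption}

\subsection{Optimal transport maps}
Between two such measures there is a unique optimal plan. It is induced by the Brenier map, the almost everywhere unique gradient of a convex function that pushes the first measure to the second \cite{brenier}.

\begin{thm}\label{th:map}
Let $d\geq2$, let $\mu$ be any measure on $\R^d$ satisfying Assumption \ref{ass}, and let $\eps>0$. There is a measure $\nu$ satisfying Assumption \ref{ass}, with $(1-\eps)\mu\leq\nu\leq(1+\eps)\mu$, whose Brenier map to $\mu$ is given by a homeomorphism $T$ of $\R^d$ such that:
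\begin{enumerate}
\item[(i)] no map equal to $T$ $\nu$-almost everywhere is definable in an o-minimal structure;
\item[(ii)] the structure $(\R,+,\cdot,T)$, with real parameters, defines $\Z$, and hence every Borel subset of every $\R^k$.
\end{enumerate}
\end{thm}

\begin{rem}
The restriction on $d$ is sharp. On the line, the Brenier map is the composition of a distribution function and a quantile function. Under Assumption \ref{ass}, both are definable in $\R_{\mathrm{an,exp}}$ by \cite{cm}.
\end{rem}

\subsection{Gradient descent on Wasserstein losses}
A $\mathcal C^1$ function $F$ has the KL property at $\bar\theta$ if there is a continuous concave $\Psi\colon[0,t_0)\to\R_+$, with $\Psi(0)=0$ and $\Psi$ of class $\mathcal C^1$ on $(0,t_0)$, such that
\[
\Psi'\big(F(\theta)-F(\bar\theta)\big)\,\|\nabla F(\theta)\|\geq1
\]
for all $\theta$ near $\bar\theta$ with $0<F(\theta)-F(\bar\theta)<t_0$. Definable $\mathcal C^1$ functions have this property everywhere \cite{kurdyka}.

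\begin{thm}\label{th:gd}
Let $d\geq2$, let $\mu$ be any measure on $\R^d$ satisfying Assumption \ref{ass}, and let $\eps>0$. There are a measure $\nu$ satisfying Assumption \ref{ass} and diffeomorphisms $(G_\theta)_{\theta\in\R^2}$ of $\R^d$, with $(\theta,x)\mapsto G_\theta(x)$ globally subanalytic and $\mathcal C^2$, such that the model $\nu_\theta=(G_\theta)_\sharp\nu$ has the following properties.
\begin{enumerate}
\item[(i)] Its density is globally subanalytic in $(\theta,x)$, and $(1-\eps)\mu\leq\nu_\theta\leq(1+\eps)\mu$.
\item[(ii)] The loss \eqref{eq:loss} is $\mathcal C^1$ and fails the KL property at every point of the unit circle. In particular, it is definable in no o-minimal structure.
\item[(iii)] For every stepsize $\tau>0$, there is a non-empty open set of initial points for which the set of accumulation points of $\theta_{j+1}=\theta_j-\tau\nabla F(\theta_j)$ is the unit circle.
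\end{enumerate}
\end{thm}

\subsection{Uniform quantization with a thickened point}
Non-convergence also occurs when the only parameters are positions. Let $\kappa$ be a centered probability measure with compact support. For $Y=(y_1,y_2)$ set
\[
\nu_Y=\tfrac12\delta_{y_1}+\tfrac12\kappa(\cdot-y_2).
\]
Suppose that the two components have disjoint supports, and let $\mathcal V_1(Y)$ and $\mathcal V_2(Y)$ be their preimages under the Brenier map from $\mu$ to $\nu_Y$. Lloyd's algorithm is the iteration
\begin{equation}\label{eq:lloyd}
y_i^+=2\int_{\mathcal V_i(Y)}X\,d\mu(X),\qquad i=1,2.
\end{equation}
It minimizes the transport cost alternately in the plan and in $Y$. For $\kappa=\delta_0$ it converges under Assumption \ref{ass}, by \cite[Theorem 2.5]{pcp}.

\begin{thm}\label{th:lloyd}
Let $d\geq2$ and $\eps>0$. There are measures $\mu$ and $\kappa$ on $\R^d\times\R^3$ such that:
\begin{enumerate}
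\item[(i)] $\mu$ satisfies Assumption \ref{ass}, its support is a product of two balls, and its density there is within a factor $1\pm\eps$ of a constant;
\item[(ii)] $\kappa$ is uniform on a centered ball of $\R^d\times\{0\}$, of radius at most $\eps$ times the inradius of $\supp\mu$;
\item[(iii)] for a non-empty open set of initial points, the iterates of \eqref{eq:lloyd} are well defined and their set of accumulation points is a circle.
\end{enumerate}
\end{thm}

\begin{rem}
For $d=2$, the model is one point and one small disc in $\R^5$. An example with $N>2$ equal masses follows by adding $N-2$ distant balls of mass $1/N$ to the target $\frac2N\mu$, with one Dirac mass in each. By cyclical monotonicity no mass travels between the clusters, so $y_1$ and $y_2$ evolve as before.
\end{rem}

\section{Non-convergence of the iterates}\label{sec:dyn}
In all the proofs we take $\eps$ small. It is enough to obtain the stated bounds with $O(\eps)$ in place of $\eps$.

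\subsection{An oscillating potential}\label{sec:pot}
For small real numbers $p,w$, with $|p|\leq1/5$, let $A=S+W$, where
\[
Sx=p\,(x_1,-x_2,0,\ldots,0),\qquad Wx=w\,(-x_2,x_1,0,\ldots,0).
\]
Set $\Lambda_r=r^{I+A}$ for $r>0$. Since $A$ has trace zero and $|\langle Ax,x\rangle|\leq|p|\|x\|^2$,
\begin{equation}\label{eq:dil}
\det\Lambda_r=r^d,\qquad \|r^{\pm A}\|\leq r^{-1/5}\quad\text{for }r\leq1.
\end{equation}
The map $(r,\omega)\mapsto x=\Lambda_r\omega$ is an analytic diffeomorphism from $(0,\infty)\times\Sph^{d-1}$ to $\R^d\setminus\{0\}$. We regard $r$ and $\omega$ as functions of $x$, and put
\[
u_0=r^2/2,\qquad u_0(0)=0.
\]
We call $A$ \emph{admissible} if $0<w<p<2w$ and $\eta:=\sqrt{p^2-w^2}$ is rational. Then $A$ is diagonalizable with eigenvalues in $\{0,\pm\eta\}$. Hence $\Lambda_r$, $r$, $\omega$ and $u_0$ are semi-algebraic. The next proposition is proved in Section \ref{sec:wild}.

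\begin{prop}\label{prop:u}
Let $d\geq2$ and $\eps\in(0,1)$. To every sufficiently small admissible $A$ one can attach a function $v=r^s\Theta(\omega)$, with $s=a+ib$, $a>3$, $b>0$, and $\Theta\not\equiv0$ smooth and complex valued, such that the following holds. For every positive analytic function $\Phi$ defined near $(0,0)\in\R\times\R^d$, there is a strictly convex $u\in\mathcal C^1(\R^d)$ with these properties.
\begin{enumerate}
\item[(i)] $u=\|x\|^2/2$ outside $B_2$, and $\nabla u$ is locally $\frac12$-H\"older. Outside any ball centered at $0$, the function $u$ is $\mathcal C^2$ and globally subanalytic, and $|\det D^2u-1|\leq\eps$.
\item[(ii)] In a punctured neighborhood of $0$,
\begin{equation}\label{eq:MA}
\frac{\det D^2u}{\Phi(u,\nabla u)}=\frac{\det D^2u_0}{\Phi(u_0,\nabla u_0)}.
\end{equation}
\item[(iii)] $u=u_0+\re v+\mathcal E$, where $|\mathcal E|+|r\partial_r\mathcal E|=o(r^a)$ as $r\to0$.
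\item[(iv)] $u$ is even if $\Phi$ depends only on its first variable.
\end{enumerate}
Among these matrices there is one with $a\in\Q$. There are also two whose frequencies $b$ have an irrational ratio.
\end{prop}

By (i), $\nabla u$ is a homeomorphism of $\R^d$ which preserves $B_R$ for every $R\geq2$. By (iii) and convexity, $0\leq u\leq2$ on $B_2$. The point of \eqref{eq:MA} is that its right-hand side is globally subanalytic, although $u$ oscillates.

Let now $\mu$ satisfy Assumption \ref{ass}, with density $f$. There is a point near which $f$ is positive and analytic. After a translation and a dilation, we may assume that this holds near $B_2$, and that $\max_{B_2}f\leq(1+\eps)\min_{B_2}f$. Apply Proposition \ref{prop:u} with $\Phi(t,y)=1/f(y)$, and set
\begin{equation}\label{eq:nu}
g=f(\nabla u)\det D^2u,\qquad \nu=g\,dx.
\end{equation}

\begin{lem}\label{lem:nu}
The measure $\nu$ satisfies Assumption \ref{ass}, and $\nabla u$ is its Brenier map to $\mu$. Moreover $g=f$ outside $B_2$, and $g/f=1+O(\eps)$ on $B_2\setminus\{0\}$.
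\end{lem}
\begin{proof}
The map $\nabla u$ is a $\mathcal C^1$ diffeomorphism of $\R^d\setminus\{0\}$, so it pushes $\nu$ to $\mu$. Near $0$, \eqref{eq:MA} gives $g=f(\nabla u_0)\det D^2u_0$, which is globally subanalytic. The rest follows from (i).
\end{proof}

In the remainder of this section, $A$ is chosen so that $a\in\Q$.

\subsection{Spiral valleys}
Given $m>2$ and $\beta>0$, fix $c$ with $1<c<\sqrt{1+\beta^2/m^2}$. For $\rho>0$ and $\vartheta\in\R$, set
\begin{equation}\label{eq:Sigma}
\Sigma(\rho,\vartheta)=\rho^m(c-\cos\psi),\qquad\psi=\vartheta+\beta\log\rho.
\end{equation}
For a fixed $\tau>0$, we consider steps of the form
\begin{equation}\label{eq:step}
\rho^+=\rho-\tau\partial_\rho\Sigma+o(\rho^{m-1}),\qquad
\vartheta^+=\vartheta-\tau\partial_\vartheta\Sigma+o(\rho^m).
\end{equation}
The remainders are uniform, as $\rho\to0$, in all other variables on which the step depends.

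\begin{lem}\label{lem:trap}
There are $\psi_1<\psi_2$ such that, for all large $\vartheta_0$, the steps \eqref{eq:step} preserve the open set
\[
\mathcal T=\{\vartheta>\vartheta_0,\ \psi_1<\psi<\psi_2\}.
\]
Along any infinite sequence of steps in $\mathcal T$, we have $\rho\to0$, and $e^{i\vartheta}$ accumulates at every point of the unit circle.
\end{lem}
\begin{proof}
We have $\partial_\vartheta\Sigma=\rho^m\sin\psi$ and $\partial_\rho\Sigma=\rho^{m-1}K(\psi)$, where
\[
K(\psi)=mc-m\cos\psi+\beta\sin\psi.
\]
For $\psi_1=-\arctan(\beta/m)$ we get $K(\psi_1)=mc-\sqrt{m^2+\beta^2}<0$. Since $K(0)>0$, there is $\psi_2\in(\psi_1,0)$ with $K(\psi_2)>0$. On $\mathcal T$, the number $\rho=e^{(\psi-\vartheta)/\beta}$ is uniformly small, and
\[
\psi^+-\psi=-\tau\beta\rho^{m-2}\big(K(\psi)+o(1)\big).
\]
This increment is small, positive near $\psi_1$ and negative near $\psi_2$. Hence $\psi^+\in(\psi_1,\psi_2)$.

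As $\sin\psi<0$ on $[\psi_1,\psi_2]$, we also have $\rho^m/C\leq\vartheta^+-\vartheta\leq C\rho^m$. So $\mathcal T$ is preserved. If $\vartheta$ stayed bounded, then $\rho$ would stay bounded below, contradicting the lower bound on the increments. Thus $\vartheta\to\infty$ and $\rho\to0$. The increments of $\vartheta$ tend to $0$, which gives the last claim.
\end{proof}

The next lemma obtains $\Sigma$ by testing an oscillating function against a semi-algebraic kernel.

\begin{lem}\label{lem:read}
Let $\varphi=\sum_jr^{s_j}\Theta_j(\omega)$ be a real valued finite sum, with distinct non-zero exponents $s_j$ and smooth $\Theta_j\not\equiv0$. Suppose that $s_1=a_1+i\beta$ with $\beta>0$, and that $s_0$ and $a_1$ are rational with $0<s_0\leq a_1$. Let $M\geq6$ be an integer, and define $\Sigma$ by \eqref{eq:Sigma} with $m=M+d+a_1$.

For every $\rho_1\in(0,1/4)$ there is a vector field $V(x;\rho,\vartheta)$ on $\R^d$, semi-algebraic in $(x,\rho,e^{i\vartheta})$ and $\mathcal C^3$ for $\rho>0$, such that, with $k=-\operatorname{div}_xV$:
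\begin{enumerate}
\item[(i)] $V=0$ unless $0<\rho\leq2\rho_1$ and $\rho/2\leq r(x)\leq\rho$;
\item[(ii)] $\int k(x;\rho,\vartheta)\varphi(x)\,dx=\Sigma(\rho,\vartheta)$ for $0<\rho\leq\rho_1$;
\item[(iii)] $|\partial_\rho^i\partial_\vartheta^jk|\leq C\rho^{M-i}$ for $i+j\leq2$, and $V$ and all its derivatives of order at most $2$ are bounded by $C\rho^{M-2}$.
\end{enumerate}
The constant $C$ does not depend on $\rho_1$.
\end{lem}
\begin{proof}
Consider the fields $Z$ obtained by multiplying a complex polynomial vector field by $(r-\frac12)_+^4(1-r)_+^4$. On this space, the linear forms $Z\mapsto\int Z\cdot\nabla(r^{s_j}\Theta_j)\,dx$ are independent. Indeed, a relation between them would make a non-trivial combination of the $r^{s_j}\Theta_j$ constant on the connected set $\{\frac12<r<1\}$. This is impossible because the exponents are distinct and non-zero.

For $j=0,1$, choose $Z_j$ on which the $j$-th form equals $1$ and the others vanish. A change of variables gives
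\[
\int\Lambda_\rho Z_j(\Lambda_\rho^{-1}x)\cdot\nabla\varphi(x)\,dx
=\rho^d\int Z_j\cdot\nabla(\varphi\circ\Lambda_\rho)\,dx=\rho^{d+s_j}.
\]
Set $V=0$ for $\rho\leq0$, and otherwise
\[
V=\chi(\rho/\rho_1)\,\rho^M\Lambda_\rho\re\big[c\rho^{a_1-s_0}Z_0-e^{i\vartheta}Z_1\big](\Lambda_\rho^{-1}x).
\]
Then (i) is clear, and (ii) follows by integration by parts, since $\varphi$ is real. For (iii), note that $\operatorname{div}_x[\Lambda_\rho Z(\Lambda_\rho^{-1}x)]=(\operatorname{div}Z)(\Lambda_\rho^{-1}x)$. On functions of $x'=\Lambda_\rho^{-1}x$, the operator $\rho\partial_\rho$ acts as the fixed vector field $-(I+A)x'$. This gives the bounds on $k$. Those on $V$ follow in the same way, using \eqref{eq:dil}.
\end{proof}

\subsection{Gradient sequences for a continuous model}

\begin{proof}[Proof of Theorem \ref{th:gd}]
\emph{The model.} Take $u$, $g$ and $\nu$ as in \eqref{eq:nu}, and let
\[
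\varphi=\|x\|^2/2-u_0-\re v.
\]
Expanding $\|x\|^2$ in an eigenbasis of $A$ writes it as a sum of terms with exponents $2+j\eta$, $|j|\leq2$. The term with $j=2$ is non-zero. So Lemma \ref{lem:read} applies with $s_0=2+2\eta$ and $s_1=s$. Choose $M>3(d+a)+8$, so that $\frac43(M-2)>m$. Write $\theta=(1+\rho)e^{i\vartheta}$, and set
\[
G_\theta(x)=x+\frac{V(x;\rho,\vartheta)}{g(x)},
\]
where the quotient is $0$ outside the support of $V$.

For $\rho_1$ small, $g=f(\nabla u_0)\det D^2u_0$ on this support. There $g$ is bounded below and, by homogeneity and \eqref{eq:dil}, its derivatives of order at most $2$ are $O(\rho^{-3})$. Hence $V/g$ and its derivatives of order at most $2$ are $O(\rho^{M-5})$. So $G$ is globally subanalytic and $\mathcal C^2$, and $G_\theta$ is as close as we wish to the identity in $\mathcal C^1$ norm when $\rho_1$ is small. It is then a diffeomorphism, equal to the identity outside $B_1$. The density of $\nu_\theta$ is $(g/\det DG_\theta)\circ G_\theta^{-1}$, and (i) follows from Lemma \ref{lem:nu}.

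\emph{The gradient.} The value $F(\theta)$ is the minimum of $\frac12\int\|G_\theta(x)-y\|^2d\gamma$ over couplings $\gamma$ of $\nu$ and $\mu$. The minimizer $\gamma_\theta$ is unique, so by compactness it is weakly continuous in $\theta$. Using $\gamma_\theta$ as a competitor at $\theta'$, and conversely, we find that $F$ is $\mathcal C^1$, with
\begin{equation}\label{eq:env}
\partial F=\int\langle G_\theta(x)-y,\partial G_\theta(x)\rangle\,d\gamma_\theta
\end{equation}
for every partial derivative $\partial$ in $\theta$.

We compare $\gamma_\theta$ with $\gamma_*=(\mathrm{id},\nabla u)_\sharp\nu$, by the duality gap argument of Ambrosio and Gigli \cite{gigli}. The costs for which these two plans are optimal differ by $O(\rho^{M-2})$. With $u^*$ the Legendre transform of $u$, this gives
\[
\int\big(u(x)+u^*(y)-\langle x,y\rangle\big)d\gamma_\theta
=\frac12\int\|x-y\|^2d(\gamma_\theta-\gamma_*)\leq C\rho^{M-2}.
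\]
Put $z=y-\nabla u(x)$. Since $\nabla u$ is $\frac12$-H\"older, the integrand on the left is at least $\langle x',z\rangle-C\|x'\|^{3/2}$ for $x'$ in a bounded set. Taking for $x'$ a small multiple of $\|z\|z$ shows that it is at least $\|z\|^3/C$. Therefore
\[
\int\|y-\nabla u(x)\|\,d\gamma_\theta\leq C\rho^{(M-2)/3}.
\]
For $\partial\in\{\partial_\rho,\partial_\vartheta\}$, formula \eqref{eq:env} becomes
\[
\partial F=\int\langle x-\nabla u,\partial V\rangle\,dx+O\big(\rho^{4(M-2)/3}\big)
=\int(\varphi-\mathcal E)\,\partial k\,dx+o(\rho^m).
\]
The support of $\partial k$ has volume $O(\rho^d)$, and $\mathcal E=o(\rho^a)$ on it. By Lemma \ref{lem:read},
\begin{equation}\label{eq:gradF}
\partial_\rho F=\partial_\rho\Sigma+o(\rho^{m-1}),\qquad\partial_\vartheta F=\partial_\vartheta\Sigma+o(\rho^m).
\end{equation}

\emph{The iterates.} In the coordinates $(\rho,\vartheta)$, the Euclidean metric is diagonal with entries $1+O(\rho)$. The second order error in a gradient step is $O(\|\nabla F\|^2)=O(\rho^{2m-2})=o(\rho^m)$. So the step has the form \eqref{eq:step}, and Lemma \ref{lem:trap} proves (iii).

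\emph{The KL property.} Fix $\bar\theta=e^{i\vartheta}$, and let $\rho\downarrow0$ along its ray. Integrating \eqref{eq:gradF} gives
\[
F-F(\bar\theta)=\Sigma+o(\rho^m)\geq\rho^m/C.
\]
The function $K$ in the proof of Lemma \ref{lem:trap} takes both signs, so $\partial_\rho F$ vanishes along a sequence $\rho_j\to0$. At these points $\|\nabla F\|\leq Ct_j$, where $t_j=F-F(\bar\theta)$ is positive and tends to $0$. The KL inequality and concavity would give $\Psi(t_j)\geq t_j\Psi'(t_j)\geq1/C$. This contradicts the continuity of $\Psi$ at $0$, and proves (ii).
\end{proof}

\subsection{Lloyd's sequence with a thickened point}
We first build a target, invariant under rotations of $\R^3$, for which Lloyd's map has a sphere of fixed points. The boundary between the two cells is the graph of an oscillating potential. A semi-algebraic perturbation of the density then creates a spiral valley on this sphere.

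\begin{proof}[Proof of Theorem \ref{th:lloyd}]
We write points as $X=(\eps x,z)\in\R^d\times\R^3$, and take densities with respect to $dx\,dz$. Constants $C_0$ depend only on $d$. Constants $C$ may depend on $\eps$, $A$ and $M$, but not on $\rho_1$. We choose $\eps$ small first and $\rho_1$ small last.

\medskip\noindent\emph{Step 1: a symmetric target.}
For the uniform law on the unit ball of $\R^3$, let $H(t)$ be the mass of $\{z_1>-t\}$, and let $J(t)$ be the integral of $z_1$ over this set. For $|t|\leq1$,
\[
H(t)=\tfrac12+\tfrac34t-\tfrac14t^3,\qquad J(t)=\tfrac3{16}(1-t^2)^2.
\]
Apply Proposition \ref{prop:u} with $\Phi(t,y)=H(\eps^3(t-3))$, and set $h_*=\eps^3(u-3)$. Consider
\[
I(R)=\int_{B_R}\Big(\frac1{H(h_*)}-2\Big)\det D^2u\,dx.
\]
We have $I(2)>0$, because $h_*<0$ on $B_2$. On the other hand, $1/H(t)-2=-3t+O(t^2)$, and
\[
\int_{B_4}(u-3)\det D^2u\,dx\geq\Big(\frac{8d}{d+2}-3\Big)|B_4|-2|B_2|\geq\frac12|B_4|.
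\]
So $I(4)<0$. Fix $R\in(2,4)$ with $I(R)=0$, and define
\[
g=\frac{\det D^2u}{2|B_R|\,H(h_*)}\quad\text{on }B_R,\qquad
\lambda_*=4\int gJ(h_*)\,dx=\frac34+O(\eps).
\]
Then $g$ is an even probability density and $|B_R|g=1+O(\eps)$. It is globally subanalytic by Proposition \ref{prop:u}(i) and (ii).

Let $\kappa$ be uniform on the ball of radius $\eps^2\lambda_*R$ in $\R^d\times\{0\}$, and define $U_*(\eps x)=\lambda_*h_*(x)$. The function $U_*$ is convex, and $x\mapsto\nabla U_*(\eps x)=\eps^2\lambda_*\nabla u(x)$ pushes $gH(h_*)\,dx$ to $\kappa/2$.

\medskip\noindent\emph{Step 2: the perturbation.}
Let $B=1+\max|\Theta|$ and
\[
\varphi=-\pi\eps^{12}(Br^a+\re v)^3.
\]
This is a sum of terms with exponents $3a+ijb$, $|j|\leq3$. The terms with $j=0$ and $j=3$ are non-zero. Apply Lemma \ref{lem:read} with $s_0=3a$, $s_1=3s$ and $M\geq a(d+2)$. We regard $k(x;\cdot)$ as a function on $\Sph^2$, using the coordinates
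\[
e=\big(\sqrt{1-\rho^2}\cos\vartheta,\ \sqrt{1-\rho^2}\sin\vartheta,\ \rho\big).
\]
Take a step function $\zeta$ supported in $[\frac14,1]$, equal to $1$ on $[\frac12,1]$, with $\int t^2\zeta\,dt=\int t^3\zeta\,dt=0$. For $r\leq2\rho_1$, set
\[
\ell(x)=\eps^3(3-u_0+Br^a),\qquad
\sigma(x,z)=k\Big(x;\frac z{\|z\|}\Big)\,\zeta\Big(\frac{\|z\|}{\ell(x)}\Big),
\]
and set $\sigma=0$ elsewhere. The function $\sigma$ is semi-algebraic and $|\sigma|\leq Cr^M$. For each $x$, we have $\int\sigma\,dz=0$ and $\int z\sigma\,dz=0$.

Let $\mu$ have density $\frac3{4\pi}g(x)+\sigma(x,z)$ on $\{x\in B_R,\ \|z\|\leq1\}$. For $\rho_1$ small, this is a centered probability measure, and (i) and (ii) hold. By Proposition \ref{prop:u}(iii),
\begin{equation}\label{eq:depth}
\ell+h_*=\eps^3(Br^a+\re v)+o(r^a).
\end{equation}

\medskip\noindent\emph{Step 3: one iteration.}
Write $y_2-y_1=(\xi,\lambda e)$ with $\lambda>0$ and $e\in\Sph^2$. Let $(\rho,\vartheta)$ be the coordinates of $e$. Suppose that $\rho>0$ and
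\[
D:=\|\xi\|+|\lambda-\lambda_*|\leq1/4.
\]
The two components of $\nu_Y$ then have disjoint supports.

A Brenier potential from $\mu$ to $\nu_Y$ can be written as a supremum of affine functions with slopes in $\supp\nu_Y$. Up to a constant, it therefore equals
\[
\max\{\langle X,y_1\rangle,\ \langle X,y_2\rangle+U(\eps x)\},
\]
with $U$ convex and $C_0\eps^2$-Lipschitz. Up to a null set,
\[
\mathcal V_2=\{\langle z,e\rangle>-h(x)\},\qquad\text{where}\quad\lambda h(x)=U(\eps x)+\eps\langle x,\xi\rangle.
\]
Define
\[
\mathfrak m(x)=\int_{\langle z,e\rangle>-h(x)}\sigma\,dz,\qquad
\mathfrak M=\sup_x\frac1{g(x)}\int_{\langle z,e\rangle>-h(x)}|\sigma|\,dz.
\]
The map $x\mapsto\nabla U(\eps x)$ pushes $(gH(h)+\mathfrak m)\,dx$ to $\kappa/2$. In particular $|\int gH(h)\,dx-\frac12|\leq C\rho_1^M$. As $h$ is $C_0\eps$-Lipschitz, this forces $|h|\leq\frac12$ on $B_R$.

Since $\mu$ is centered, $y_1^+=-y_2^+$, and
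\begin{equation}\label{eq:update}
\xi^+=4\eps\int x\,\big(gH(h)+\mathfrak m\big)\,dx,\qquad
\lambda^+e^+=4e\int gJ(h)\,dx+4\iint_{\mathcal V_2}z\sigma\,dz\,dx.
\end{equation}

\medskip\noindent\emph{Step 4: attraction to the sphere $\{D=0\}$.}
Let $\alpha$ and $\alpha_\infty$ be the norms of $h-h_*$ in $L^2(g\,dx)$ and $L^\infty(B_R)$. This function is $1$-Lipschitz and $\alpha_\infty\leq1$. Its modulus is thus at least $\alpha_\infty/2$ on a set of volume at least $\alpha_\infty^d/C_0$, so
\begin{equation}\label{eq:interp}
\alpha_\infty^{(d+2)/2}\leq C_0\alpha.
\end{equation}
The functions $U$ and $U_*$ solve two dual transport problems with the same second marginal $\kappa/2$. Using each as a competitor for the other, and adding, gives
\[
\int(U-U_*)(\eps x)\,\big[g\,(H(h)-H(h_*))+\mathfrak m\big]\,dx\leq0.
\]
Here
\[
(U-U_*)(\eps x)=\lambda(h-h_*)+(\lambda-\lambda_*)h_*-\eps\langle x,\xi\rangle,
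\]
and the last two terms are bounded by $C_0\eps D$. Since $\frac9{16}\leq H'\leq\frac34$ on $[-\frac12,\frac12]$, we obtain $\alpha^2\leq C_0(\alpha\eps D+\alpha\mathfrak M+\eps D\mathfrak M)$. This gives the first inequality in
\begin{equation}\label{eq:alpha}
\alpha\leq C_0(\eps D+\mathfrak M),\qquad D^+\leq C_0(\alpha+\mathfrak M).
\end{equation}
The second follows from \eqref{eq:update}, the definition of $\lambda_*$, and the evenness of $gH(h_*)$.

To bound $\mathfrak M$, suppose that $\sigma(x,z)\neq0$ and $\langle z,e\rangle>-h(x)$. Then $z$ lies in a cap of the ball of radius $\ell(x)$, of depth at most $\ell+h$. By \eqref{eq:depth},
\begin{equation}\label{eq:cap}
\Big\|\frac z{\|z\|}-e\Big\|^2\leq\frac{4(\ell+h)}\ell\leq C(r^a+\alpha_\infty).
\end{equation}
By Lemma \ref{lem:read}(i), the third coordinate of $z/\|z\|$ lies in $[r,2r]$, and $r\leq2\rho_1$. Since $a>2$ and $\rho_1$ is small, it follows that
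\begin{equation}\label{eq:loc}
r\leq2\rho+C\sqrt{\alpha_\infty},\qquad\rho\leq3r+C\sqrt{\alpha_\infty}.
\end{equation}
Using $|\sigma|\leq Cr^M$, then $M\geq d+3$ and \eqref{eq:interp}, we get
\[
\mathfrak M\leq C\min\{\rho_1,\ \rho+\sqrt{\alpha_\infty}\}^M\leq C\rho^M+C\rho_1\alpha.
\]
For $\rho_1$ small, the last term is absorbed in \eqref{eq:alpha}. As $\eps$ is small in terms of $d$, we conclude that
\begin{equation}\label{eq:contract}
\alpha+\mathfrak M\leq C_0\eps D+C\rho^M,\qquad D^+\leq\tfrac12D+C\rho^M.
\end{equation}

\medskip\noindent\emph{Step 5: motion along the sphere.}
Assume now that $D<\rho^{M-1}$, and let $\rho\to0$. By \eqref{eq:interp}, \eqref{eq:contract} and the choice of $M$, we have $\alpha_\infty=o(\rho^a)$. By \eqref{eq:loc}, only the points $x$ in
\[
\mathcal A=\{\rho/4\leq r\leq3\rho\}
\]
contribute to the last integral in \eqref{eq:update}. Keeping $h$ and $\mathcal A$ fixed, define for $e'\in\Sph^2$
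\[
E(e')=\int_{\mathcal A}\int_{\|z\|\leq\ell(x)}k\Big(x;\frac z{\|z\|}\Big)\big(\langle z,e'\rangle+h(x)\big)_+\,dz\,dx.
\]
For $x\in\mathcal A$, the depth $\ell+h$ is of exact order $\rho^a$, by \eqref{eq:depth}. In particular $\zeta(\|z\|/\ell)=1$ on the cap. So the component of $\iint_{\mathcal V_2}z\sigma$ orthogonal to $e$ is the spherical gradient $\nabla E(e)$, and
\begin{equation}\label{eq:sphere}
\lambda^+e^+=(\lambda_*+o(1))\,e+4\nabla E(e).
\end{equation}
The weight in the inner integral defining $E$ has total mass
\[
\int_{-h}^\ell(t+h)\,\pi(\ell^2-t^2)\,dt=\frac\pi3\,\ell\,(\ell+h)^3(1+o(1))=-\varphi(x)(1+o(1)).
\]

Let $\mathcal X$ be the generator of a one-parameter group of rotations. Rotating the variable $z$ shows that $\mathcal XE$ is obtained by replacing $k$ with $\mathcal Xk$ in the definition of $E$. By \eqref{eq:cap}, the cap has angular radius $O(\rho^{a/2})=o(\rho)$. We use two generators, together with Lemma \ref{lem:read}(iii).
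\begin{itemize}
\item For $\mathcal X=\partial_\vartheta$, the function $\mathcal Xk$ has size $O(\rho^M)$ and Lipschitz constant $O(\rho^{M-1})$. On the cap it equals $\partial_\vartheta k(x;e)+o(\rho^M)$.
\item For a generator of bounded norm equal to $\partial_\rho$ at $e$, the function $\mathcal Xk$ has size $O(\rho^{M-1})$ and Lipschitz constant $O(\rho^{M-2})$. On the cap it equals $\partial_\rho k(x;e)+o(\rho^{M-1})$.
\end{itemize}
We have $\int_{\mathcal A}|\varphi|=O(\rho^{d+3a})$ and $m=M+d+3a$. Lemma \ref{lem:read}(ii) therefore gives
\[
\partial_\rho E(e)=-\partial_\rho\Sigma+o(\rho^{m-1}),\qquad\partial_\vartheta E(e)=-\partial_\vartheta\Sigma+o(\rho^m).
\]
The metric of $\Sph^2$ is diagonal in $(\rho,\vartheta)$, with entries $1+O(\rho^2)$. Also $\|\nabla E\|^2=o(\rho^m)$. Hence \eqref{eq:sphere} is a step of the form \eqref{eq:step}, with $\tau=4/\lambda_*$.

Finally, $\rho^+/\rho\to1$, so \eqref{eq:contract} gives $D^+<(\rho^+)^{M-1}$ for $\rho$ small. By Lemma \ref{lem:trap}, for $\vartheta_0$ large, the non-empty open set
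\[
\{Y:\ (\rho,\vartheta)\in\mathcal T\text{ for some determination of }\vartheta,\ \ D<\rho^{M-1}\}
\]
is invariant. Along each of its orbits $D\to0$, and $e$ accumulates exactly on the equator of $\Sph^2$. Since $y_1=-y_2$ after the first step, this proves (iii).
\end{proof}

\section{Loss of rigidity of optimal transport maps}\label{sec:wild}
We keep the notation of Section \ref{sec:pot}, and do not assume at first that $A$ is admissible. Differentiating $u_0\circ\Lambda_r=r^2u_0$ gives
\begin{equation}\label{eq:hess}
r^{-2}\Lambda_r^\top\,D^2u_0(\Lambda_r\omega)\,\Lambda_r=D^2u_0(\omega)=I+O(\|A\|).
\end{equation}
For small $A$, the matrix $D^2u_0$ is thus positive definite, and $\det D^2u_0=1+O(\|A\|)$ on $\R^d\setminus\{0\}$. The linearized Monge-Amp\`ere operator is
\[
L=\operatorname{tr}\big((D^2u_0)^{-1}D^2\,\cdot\,\big).
\]

\subsection{Non-real exponents of the linearized equation}
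Fix the even integer $n=4d(d+2)$.

\begin{lem}\label{lem:exp}
For every small $w_0>0$, there is an analytic function $s(p,w)$ on the triangle $\Gamma=\{|p|<2w<2w_0\}$ such that
\[
|s-n-inw|<w/2,\qquad s(0,w)=n+inw,
\]
and $L(r^s\Theta)=0$ for some smooth even function $\Theta\not\equiv0$ on $\Sph^{d-1}$.
\end{lem}
\begin{proof}
By \eqref{eq:hess}, $L(r^s\Theta)=r^{s-2}\mathcal P(A,s)\Theta$. Here $\mathcal P(A,s)$ is an elliptic operator on the sphere, analytic in $(p,w,s)$, and
\[
\mathcal P(0,s)=\Delta_{\Sph^{d-1}}+s(s+d-2).
\]
It commutes with $\omega\mapsto-\omega$, and we let it act on even functions, from $H^2$ to $L^2$.

The kernel of $\mathcal P(0,n)$ is the space $\mathcal H$ of complex spherical harmonics of degree $n$. Let $\Pi$ be the orthogonal projection onto $\mathcal H$. In the splitting $\mathcal H\oplus\mathcal H^\perp$, the second diagonal block of $\mathcal P$ is invertible near $(0,n)$, and the off-diagonal blocks vanish at $(0,n)$. So $\mathcal P(A,s)$ has a non-trivial kernel exactly when its Schur complement $\mathcal R(A,s)\colon\mathcal H\to\mathcal H$ is singular. This matrix is analytic, and
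\[
\mathcal R=\Pi\mathcal P\Pi+O(\|A\|^2+|s-n|^2).
\]

We compute the first order term. Let $q(x)=\langle Sx,x\rangle$. Write $\partial_A=Ax\cdot\nabla$, and define $\partial_S$ and $\partial_W$ likewise. Let $P$ be a harmonic homogeneous polynomial of degree $n$. Near the sphere, modulo $O(\|A\|^2)$ in $\mathcal C^2$ norm,
\[
\log r\equiv\Big(1-\frac q{\|x\|^2}\Big)\log\|x\|,\qquad u_0\equiv\frac{\|x\|^2}2-q\log\|x\|,
\]
\[
r^nP(\omega)=P(r^{-A}x)\equiv P-\log\|x\|\ \partial_AP.
\]
On the sphere, it follows that
\[
(D^2u_0)^{-1}\equiv I+2(Sx\otimes x+x\otimes Sx)+q\,(I-2x\otimes x).
\]
Also $\Delta(\log\|x\|\,\partial_AP)=(2n+d-2)\partial_AP$ there. With Euler's identity, we obtain
\[
\mathcal P(A,n)P\equiv-(2n+d-2)\,\partial_AP+4(n-1)\,\partial_SP-2n(n-1)\,qP.
\]
Since $q$ and $P$ are harmonic, $\Delta(qP)=4\partial_SP$. Decompose $qP$ into harmonic components, and use $\Delta(\|x\|^2P')=(4n+2d)P'$ for $P'$ harmonic of degree $n$. This gives $\Pi\partial_SP=\frac{2n+d}2\Pi(qP)$. Substituting,
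\begin{equation}\label{eq:schur}
\frac{\mathcal R(A,s)}{2n+d-2}=s-n-\partial_W-\frac{d(d+2)}{2(2n+d-2)}\,\Pi q\Pi+O(\|A\|^2+|s-n|^2).
\end{equation}

The operator $\partial_W$ is skew-adjoint on $\mathcal H$, with spectrum in $iw\Z$. Its eigenvalue $inw$ is simple, with eigenvector $(x_1+ix_2)^n$. On the circle $|s-n-inw|=w/2$, the inverse of $s-n-\partial_W$ has norm $2/w$. For $(p,w)\in\Gamma$, the remaining terms in \eqref{eq:schur} have norm at most $|p|/16+O(w^2)<w/4$ on this circle, by the choice of $n$.

By homotopy and the argument principle, $\det\mathcal R(A,\cdot)$ has exactly one zero inside the circle, counted with multiplicity. Being simple, this zero is analytic in $(p,w)$. For $p=0$ we have $L=\Delta$ and $(x_1+ix_2)^n=r^{n+inw}(\omega_1+i\omega_2)^n$. Hence $s(0,w)=n+inw$.
\end{proof}

For $p=0$, the imaginary part of $s$ only reflects the rotation of the coordinates. The lemma shows that it persists for $p>w$, where the dilations $\Lambda_r$ have real eigenvalues.

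\begin{lem}\label{lem:rat}
For every small $w_0$, there is an admissible point of $\Gamma$ with $\re s\in\Q$. There are also two admissible points at which the values of $\operatorname{Im}s$ have an irrational ratio.
\end{lem}
\begin{proof}
Let $a=\re s$. The vector field $\mathcal Y=w\partial_p+p\partial_w$ is tangent to the hyperbolas $p^2-w^2=\text{const}$. The admissible points form a union of arcs of these hyperbolas, dense in $\Gamma\cap\{p>w\}$.

If $\mathcal Ya\neq0$ at some point of $\Gamma\cap\{p>w\}$, then $a$ is non-constant on an admissible arc. It takes a rational value there. Otherwise $\mathcal Ya=0$ on all of $\Gamma$, by analyticity. Each point with $|p|<w$ is joined to the axis $p=0$ by an arc of hyperbola in $\Gamma$, so $a=n$ at such points. By analyticity again, $a=n$ on $\Gamma$, and any admissible point will do.

For the second claim, fix a small rational $\eta>0$. On the admissible arc $p=\sqrt{w^2+\eta^2}$, $\eta\leq w\leq2\eta$, the function $\operatorname{Im}s$ is continuous. It is not constant, because $|\operatorname{Im}s-nw|<w/2$. So its range contains an interval.
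\end{proof}

\subsection{The nonlinear equation}

\begin{proof}[Proof of Proposition \ref{prop:u}]
Take $v=r^s\Theta$ from Lemma \ref{lem:exp}, with $A$ admissible and small enough that $|a-n|<1/8$. The last two assertions of the proposition follow from Lemma \ref{lem:rat}.

\medskip\noindent\emph{The equation on a cylinder.}
Set $t=-\log r$. We look for a solution of \eqref{eq:MA} of the form $u_0+r^2\phi(t,\omega)$. By homogeneity,
\[
r^{-2}\Lambda_r^\top\nabla(r^2\phi)=\mathcal D_1\phi,\qquad
r^{-2}\Lambda_r^\top D^2(r^2\phi)\Lambda_r=\mathcal D_2\phi,
\]
where $\mathcal D_1$ and $\mathcal D_2$ are differential operators of orders $1$ and $2$ on $\R\times\Sph^{d-1}$. Their coefficients are smooth in $(A,\omega)$ and do not depend on $t$. By \eqref{eq:hess},
\[
\frac{\det D^2(u_0+r^2\phi)}{\det D^2u_0}=\det\big(I+D^2u_0(\omega)^{-1}\mathcal D_2\phi\big)=1+\mathcal L\phi+Q(\phi).
\]
Here $\mathcal L\phi=L(r^2\phi)$, and $Q$ is a polynomial in $\mathcal D_2\phi$ without constant or linear terms. Equation \eqref{eq:MA} becomes
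\[
\mathcal L\phi=\mathcal N(\phi):=\frac{\Phi\big(u_0+r^2\phi,\ \nabla u_0+r^2\Lambda_r^{-\top}\mathcal D_1\phi\big)}{\Phi(u_0,\nabla u_0)}-1-Q(\phi).
\]
As $t\to+\infty$, the quantities $r^2$, $r^2\Lambda_r^{-\top}$ and $\nabla u_0$ are $O(e^{-t/2})$, together with all their derivatives in $(t,\omega)$.

Fix an integer $l>d/2+1$, and let $\mathcal Z_j=[j,j+1]\times\Sph^{d-1}$. The space $H^l(\mathcal Z_j)$ is an algebra, stable under composition with smooth functions. Hence, for $j$ large, the map $\mathcal N\colon H^{l+2}(\mathcal Z_j)\to H^l(\mathcal Z_j)$ is $Ce^{-j/2}$-Lipschitz on the ball of radius $e^{-j/2}$. Also $\mathcal N(0)=0$.

\medskip\noindent\emph{The fixed point.}
Let $a_0=n-7/4$. Let $\mathsf X^l$ be the space of real functions with finite norm $\|e^{a_0t}\phi\|_{H^l(\R\times\Sph^{d-1})}$.

Suppose first that $A=0$. Conjugate $\mathcal L$ by the weight, take the Fourier transform in $t$, and expand in spherical harmonics. On harmonics of degree $j$, the operator becomes multiplication by
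\[
(z-j)(z+j+d-2),\qquad\re z=n+\tfrac14.
\]
This has modulus at least $(1+|z|^2+j^2)/C$. So $\mathcal L\colon\mathsf X^{l+2}\to\mathsf X^l$ is invertible for $A=0$, and by continuity for all small $A$.

The function $\phi_1=r^{-2}\re v$ satisfies $\mathcal L\phi_1=0$. Let $\chi_{t_0}$ be the translate of a fixed smooth cutoff, equal to $0$ for $t\leq t_0$ and to $1$ for $t\geq t_0+1$. On the closed unit ball of $\mathsf X^{l+2}$, consider the map
\[
\phi_2\longmapsto\mathcal L^{-1}\big[\chi_{t_0}\,\mathcal N(\phi_1+\phi_2)\big].
\]
Since $a-2<a_0$, the norm of $\phi_1+\phi_2$ in $H^{l+2}(\mathcal Z_j)$ is $O(e^{-(a-2)j})$. The norm of $\mathcal N(\phi_1+\phi_2)$ in $H^l(\mathcal Z_j)$ is therefore $O(e^{-(a-3/2)j})$, and $a-3/2>a_0+1/8$. Summing over $j$, the map takes values of norm $O(e^{-t_0/8})$ and has Lipschitz constant $O(e^{-t_0/2})$. For $t_0$ large, it has a unique fixed point $\phi_2$.

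Put $\phi=\phi_1+\phi_2$. Then $u_0+r^2\phi$ solves \eqref{eq:MA} for $t>t_0+1$. By the Sobolev embedding, $\phi_2$ and its derivatives of order at most $3$ are $O(r^{a_0})=o(r^{a-2})$. If $\Phi$ depends only on its first variable, the iteration preserves even functions, so $\phi$ is even.

As $\mathcal D_2\phi\to0$, the Hessian of the solution is positive definite for small $r$. A $\mathcal C^3$ solution of an analytic elliptic equation of second order is analytic \cite{morrey}. So $\phi$ is analytic in a punctured neighborhood of the origin.

\medskip\noindent\emph{Gluing.}
For $r_1>0$ small, define
\[
u=\frac{\|x\|^2}2+\chi(\|x\|)\Big(u_0-\frac{\|x\|^2}2\Big)+\chi(r/r_1)\,r^2\phi,\qquad u(0)=0.
\]
Properties (ii), (iii) and (iv) hold by construction. Outside any ball centered at $0$, the function $u$ is built from semi-algebraic functions and from the restriction of an analytic function to a compact semi-algebraic set. It is therefore globally subanalytic there.

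For $\|x\|\geq1$ we have $D^2u=I+O(\|A\|)$. For $0<\|x\|\leq1$ we have
\[
r^{-2}\Lambda_r^\top D^2u\,\Lambda_r=I+O(\|A\|)+O(r_1^{a-2}).
\]
Choosing $A$, and then $r_1$, small gives $D^2u>0$ and $|\det D^2u-1|\leq\eps$ away from $0$. Near $0$, \eqref{eq:dil} gives $\nabla u\to0$ and $\|D^2u\|\leq Cr^{-2/5}\leq C\|x\|^{-1/2}$. Integrating along segments shows that $u$ is $\mathcal C^1$ and strictly convex, with a locally $\frac12$-H\"older gradient. This proves (i).
\end{proof}

\subsection{Non-definability of the Brenier map}

\begin{proof}[Proof of Theorem \ref{th:map}]
Take $\nu$ as in Lemma \ref{lem:nu} and $T=\nabla u$. Choose $\omega$ with $\Theta(\omega)\neq0$. By Proposition \ref{prop:u}(iii),
\[
\big\langle(T-\nabla u_0)(\Lambda_r\omega),\ (I+A)\Lambda_r\omega\big\rangle
=r\partial_r(u-u_0)=r^a\big[\re\big(s\,\Theta(\omega)\,r^{ib}\big)+o(1)\big].
\]
Let $\mathcal O$ be the set of zeros of this function in $(0,1)$. Since $\Lambda_r$ and $u_0$ are semi-algebraic, $\mathcal O$ is definable from $T|_{B_2}$. As $r\to0$, the logarithms of the zeros approach an arithmetic progression of step $\pi/b$. Conversely, the distance from the terms of this progression to $\log\mathcal O$ tends to $0$, because the function changes sign near each of them. It follows that
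\[
\big\{\lambda>0:\ \operatorname{dist}(\lambda r,\mathcal O)/r\to0\ \text{ as }r\to0\text{ in }\mathcal O\big\}=e^{(\pi/b)\Z}.
\]
This infinite discrete set is thus definable from $T|_{B_2}$. Hence $T|_{B_2}$ belongs to no o-minimal structure.

Suppose that a map $T'$, equal to $T$ $\nu$-almost everywhere, were definable in such a structure. It would be continuous on a dense open definable subset of $B_2$, and therefore equal to $T$ there. Taking the closure of the graph over this subset would define $T|_{B_2}$, a contradiction. This proves (i).

For (ii), perform the construction of Lemma \ref{lem:nu} in two disjoint small balls, with frequencies $b,b'$ of irrational ratio. The two corrections to the potential $\|x\|^2/2$ have disjoint supports, so the resulting potential is still strictly convex. All the preceding conclusions hold in each ball. Thus $T$ defines both $e^{(\pi/b)\Z}$ and $e^{(\pi/b')\Z}$. Hieronymi \cite{hieronymi} proved that $(\R,+,\cdot,\lambda_1^{\Z},\lambda_2^{\Z})$ defines $\Z$ whenever $\lambda_1,\lambda_2>1$ and $\log\lambda_1/\log\lambda_2\notin\Q$. It is classical that $(\R,+,\cdot,\Z)$ defines all Borel sets with real parameters.
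\end{proof}

\section{Conclusion}
Tameness of the target and of the model does not make a Wasserstein loss tame, and does not make descent methods converge. This remains so for nearly uniform densities on convex sets. The discreteness of the model is thus an essential hypothesis in \cite{pcp}, and convergence theorems for continuous models need assumptions beyond definability of the data.

Our examples use a density that is discontinuous where the oscillation accumulates, and they use restricted analytic functions away from that set. We do not know whether the same behavior occurs for positive H\"older densities, or for piecewise constant densities on polytopes, such as images. We also do not know the least dimension in which the conclusion of Theorem \ref{th:lloyd} can hold.

\end{document}
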